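# How succinct can a bidirectional deterministic finite automaton be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bidirectional deterministic finite automata (biDFAs) are known to be exponentially smaller than DFAs on some regular languages. We determine how large this gap can become. If an $n$-state biDFA recognises a regular language, then the minimal DFA has $2^{O(3^{n/3})}$ states, and $2^{\Omega(3^{n/3})}$ states can be necessary over an alphabet of at most $n$ letters. Over every fixed alphabet with at least two letters, the worst case is smaller, namely $2^{2^{\Theta(n(\log\log n)^2/\log n)}}$. These bounds give the cost of running the active learning algorithm of Dieck and Verwer with an oracle that always reads from the left. We also consider a centre function that is prescribed by a second biDFA and need not be strictly stable. Then it is undecidable whether an equivalent biDFA with that centre function exists, and its size has no computable bound.

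## 1 Introduction

A biDFA consumes a word with two heads that start at opposite ends, and its state determines which head moves next. The place where the heads meet is the centre of the word. Dieck and Verwer [4] gave an $L^*$-style algorithm that learns a biDFA with the help of an oracle for this centre. Their query bounds are polynomial in the counterexample length and in the size of the smallest biDFA *with the centre function of the oracle*.

This leaves open how much depends on the choice of centre function. The most natural choice is to read everything from the left, which yields a DFA. One motivation given in [4] for better choices is that biDFAs can be exponentially smaller than DFAs on regular languages [3].

In this paper, we show that the true gap is doubly exponential and find its order of growth. Let $f(n)$ be the largest size of a minimal DFA for a regular language recognised by a biDFA with at most $n$ states. Let $f_k(n)$ be the same maximum over alphabets with $k$ letters. We prove

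$$\log f(n)=\Theta(3^{n/3})\qquad\text{and}\qquad \log\log f_k(n)=\Theta\!\left(\frac{n(\log\log n)^2}{\log n}\right)\quad\text{for each fixed }k\ge2 .$$

The upper bounds assume only that the language is regular. In particular, both heads may move arbitrarily often, and the centre need not be marked in the input.

Finally, we show that other finite-state centre functions can be far more expensive. Minimising a biDFA while keeping its own centre function takes polynomial time [4]. If the centre function is taken from a second biDFA instead, the size of the result has no computable bound.

### 1.1 Related work

Jirásková and Klíma [6] studied the model under the name of deterministic biautomata. Myhill–Nerode characterisations are due to Dieck and Verwer [3] and to Nagy [10]. The best published lower bound we know for conversion to a DFA is the exponential one of [3], and we know of no published upper bound. Table 1 lists our results.

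| Required centre function | Worst-case size, starting from $n$ states |
|---|---|
| That of the given biDFA | $n$ |
| Always left, language regular, any alphabet | $\mathbf{2^{\Theta(3^{n/3})}}$ |
| Always left, language regular, fixed alphabet of size $\ge 2$ | $\mathbf{2^{2^{\Theta(n(\log\log n)^2/\log n)}}}$ |
| That of a second biDFA, when achievable | **No computable bound** |

**Table 1.** The cost of prescribing a centre function. Bold entries are proved here.

For deterministic pushdown automata recognising regular languages, Meyer and Fischer [9] gave a doubly exponential lower bound and Valiant [12] a doubly exponential upper bound, improving on Stearns [11]. Our examples adapt the idea of Meyer and Fischer of using a short suffix as an address into a long prefix. Bergsträßer and Ganardi [2] gave a doubly exponential construction for deterministic multitape automata that accept recognisable relations. These upper bounds do not cover biDFAs, which recognise the palindromes and whose heads work on a single undivided word.

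Section 5 uses a reduction from bounded space usage. Kuperberg and Martens [8] use a reduction of this kind for the resynchronisation of nondeterministic transducers.

## 2 Background

We follow the notation of [4] and write $\lambda$ for the empty word. Logarithms are binary.

**Definition 1 (biDFA).** A biDFA $B=(Q_l,Q_r,\Sigma,\delta,q_\lambda,F)$ has disjoint finite sets $Q_l$ of *left states* and $Q_r$ of *right states*, and a total transition function $\delta$. A left state removes the first letter of the unread word, and a right state removes the last letter. A word is accepted if the run from $q_\lambda$ is in $F$ when no letter remains. The *centre function* $c_B(w)$ counts the letters of $w$ removed from the left.

We write $L_q$ for the language accepted from $q$, and $L(B)=L_{q_\lambda}$. For a language $R$, define the *quotient*

$$R[x,y]=\{w : xwy\in R\},\qquad\text{so that}\qquad R[x,y][x',y']=R[xx',y'y].$$

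The languages $R[x,\lambda]$ are the *left quotients* of $R$. Their number $N(R)$ is the size of the minimal DFA. Since $R[x,y][x',\lambda]=R[xx',\lambda][\lambda,y]$, we have $N(R[x,y])\le N(R)$.

The *left label* $x$ of a path in $B$ lists the letters read in left states, in order. Its *right label* $y$ lists the letters read in right states, in reverse order. If the path leads from $p$ to $q$, then $L_q=L_p[x,y]$.

We assume that all states are reachable. Number the strongly connected components $S_1,\dots,S_t$ so that no transition increases the index. Then $q_\lambda\in S_t$. Put $n_i=|S_1|+\dots+|S_i|$. A state is *below* $S_i$ if it lies in some $S_j$ with $j<i$. A component is *advancing* if it contains a left state. By the inequality above, $N(L_p)$ is the same for all states $p$ of a component.

## 3 Left quotients of a component

Throughout this section, $L(B)$ is regular, and hence so is every $L_p$. We describe the left quotients of $L_p$ in terms of states below the component of $p$. Components without left states are the easy case.

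**Lemma 1.** *Let $p\in S_i$, where $S_i$ is not advancing. Then $L_p[x,\lambda]$ is determined by the $n_i$ truth values of $x\in L_r$ for $r\in S_1\cup\dots\cup S_i$, together with the languages $L_{p'}[x,\lambda]$ for the left states $p'$ below $S_i$.*

*Proof.* To decide whether $xw\in L_p$, start in $p$ and feed $w$ to the right head until a left state is reached or $w$ is used up. This process does not depend on $x$. If it reaches a left state $p'$ with the prefix $w_1$ of $w$ unread, then $p'$ is below $S_i$, and the answer is whether $w_1\in L_{p'}[x,\lambda]$. Otherwise it ends in a right state $r$, and the answer is whether $x\in L_r$. □

In an advancing component, the left head may be unable to move until the right head has been given some input. We will supply a periodic input whose effect can be undone afterwards. Call a word $v$ *returning* for $R$ if $R[u,v]=R$ for some $u$. Concatenations of returning words are returning.

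**Lemma 2.** *Let $p\in S_i$, and let $z$ be returning for $R=L_p$.*

1. *$R[\lambda,z]$ is a left quotient of $R$.*
2. *If $z\ne\lambda$, then $R[\lambda,z^P]=R$ for $P=(n_i|z|)!$.*

*Proof.* Let $R[u,z]=R$. Choose $e\ge1$ such that $u^e$ and $z^e$ are idempotent in the finite syntactic monoid of $R$. From $R=R[u^e,z^e]$ we get

$$R[u^e,\lambda]=R[u^{2e},z^e]=R[u^e,z^e]=R,$$

and likewise $R[\lambda,z^e]=R$. Hence $R[\lambda,z]=R[u^e,z]=R[u^{e-1},\lambda]$, which proves the first claim.

For the second claim, fix a word $w$. Let $\chi(j)$ be the truth value of $wz^j\in R$. We have just seen that $\chi(j+e)=\chi(j)$ for all $j\geq 0$.

Run $B$ from $p$ with the left head reading $wzzz\cdots$ and the right head reading $\cdots zzz$ backwards. Record the state and the two head positions, taking positions in the periodic parts modulo $|z|$. There are finitely many records and each determines the next, so after some number $s$ of steps the records enter a cycle.

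On this cycle, the left head either stands still or has already passed $w$. The cycle therefore has length at most $n_i|z|^2$, and each head reads a multiple of $|z|$ letters along it. Write its length as $g|z|$, where $1\le g\le n_i|z|$.

For $j\ge s$, the run on $wz^j$ after $s$ steps and the run on $wz^{j+g}$ after $s+g|z|$ steps have the same state and the same unread word. So $\chi(j+g)=\chi(j)$ for all large $j$. Since $\chi$ has period $e$ from the start, this equality holds for all $j\geq0$. As $g$ divides $P$, we obtain $\chi(P)=\chi(0)$. This holds for every $w$, so $R[\lambda,z^P]=R$. □

The next lemma says that an advancing component essentially only decides how long a prefix to skip.

**Lemma 3 (Timers).** *Let $p\in S=S_i$, where $S$ is advancing. There are a set $Y_p$ of $2^{O(n_i^4)}$ words and a DFA $A_p$, the* timer *of $p$, with an absorbing state $\bot$ and at most $4|S|^3$ other states, such that the following holds for every word $x$.*

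1. *If $x=x_1x_2$, where $x_1$ is the shortest prefix taking $A_p$ to $\bot$, then $L_p[x,\lambda]=L_{p'}[x_2,y]$ for some $y\in Y_p$ and some $p'$ below $S$.*
2. *If $x$ does not take $A_p$ to $\bot$, then $L_p[x,\lambda]=L_{p'}[\lambda,y]$ for some $y\in Y_p$ and some $p'\in S$.*

*Moreover, over $k$ letters and for $m\geq2$, the timers of all components with at most $m$ states can be taken from one list of $2^{O(km\log m)}$ automata.*

*Proof.* If $S$ has no right state, let $A_p$ be $S$ started in $p$, with all exits redirected to $\bot$, and let $Y_p=\{\lambda\}$. Now suppose that $S$ has states of both orientations. Put $R=L_p$ and

$$S'=\{r\in S: L_r\text{ is a left quotient of }R\}.$$

*Choosing the input of the right head.* Say that $r$ is *stuck on* $v$ if feeding all of $v$ to the right head from $r$ visits only right states of $S$, including the first and last state. If $r$ is not stuck on $v$, then it is not stuck on any word $v'v$.

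For $r\in S'$, choose a path in $S$ of length less than $2|S|$ from $r$ through a left state to $p$. Let $u_r$ and $v_r$ be its left and right labels. Then $r$ is not stuck on $v_r$. Also, $v_r$ is returning for $R$, because $L_r=R[x,\lambda]$ implies $R[xu_r,v_r]=R$.

Suppose that $r\in S'$ is stuck on a returning word $v$ and ends in $r'$. Then $L_{r'}=L_r[\lambda,v]$ is a left quotient of $R[\lambda,v]$, so $r'\in S'$ by Lemma 2(1). Thus $v_{r'}v$ is a returning word on which $r$ is not stuck.

Start with the nonempty right label of a closed path at $p$ of length at most $2|S|$, which is returning. Apply the preceding step to the states of $S'$ in turn. We obtain a returning word $z$ with

$$0<|z|\le 2|S|(|S|+1)\le4|S|^2$$

on which no state of $S'$ is stuck.

*The timer.* Run $B$ from $p$ with the left head reading $x$ and the right head reading $\cdots zzz$. Stop when the run leaves $S$, or when it is in a left state and $x$ is used up.

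The run must stop. Otherwise it eventually stays in right states of $S$. At a later moment when the right head has read exactly $z^j$, its state $r$ satisfies $L_r=R[x',z^j]$ for a prefix $x'$ of $x$. Then $r\in S'$ by Lemma 2(1), and $r$ is stuck on $z$, a contradiction.

The timer simulates these runs. Its states other than $\bot$ are the reachable pairs consisting of a left state of $S$ and a position in $z$. One transition performs a left move and the right moves that follow it, going to $\bot$ if $S$ is left. The initial state is the result of the initial right moves from $p$. There are at most $|S||z|\le4|S|^3$ pairs.

*Undoing the right moves.* Suppose that the run stops in $p'$ after reading $x_1$ on the left and $y_0$ on the right, where $x=x_1x_2$. Take $P$ from Lemma 2(2), and let $Y_p$ be the set of prefixes of $z^P$. Since $P\le(4n_i^3)!$, this set has the claimed size. Choose $y\in Y_p$ such that $yy_0$ is a power of $z^P$. Then

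$$R[x,\lambda]=R[x,yy_0]=R[x_1,y_0][x_2,y]=L_{p'}[x_2,y].$$

This proves both cases.

*Counting timers.* Number the $s=|S|$ states and make every choice above by a fixed rule. Then $A_p$ depends only on the orientations in $S$, the transitions of $S$ with all outside targets identified, the state $p$, and the set $S'$. There are at most $2^s(s+1)^{ks}\cdot s\cdot2^s$ possibilities. Summing over $s\le m$ gives the last claim. □

## 4 The size of the DFA

We now prove the two tight bounds. The centre function $c(w)=|w|$ is strictly stable in the sense of [4] for every language, and its classes are the Myhill–Nerode classes. With this oracle, the algorithm of [4] returns the minimal DFA of a regular target, just as $L^*$ does [1]. The theorems below therefore give its worst-case output size in terms of the smallest biDFA for the target.

### 4.1 Arbitrary alphabets

One right state above $\ell$ left states can multiply $\log N$ by about $\ell+1$. The best rate per state is obtained for $\ell=2$, which explains the base $3^{1/3}$.

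**Theorem 1.** *$\log f(n)=\Theta(3^{n/3})$. The upper bound is independent of the alphabet, and the lower bound holds with at most $n$ letters.*

*Proof. Lower bound.* Let $d=\lfloor n/3\rfloor-1\geq1$. The letters are $0,1,2$ and markers $\#_{i,j}$ for $1\le i\le d$ and $j\in\{1,2\}$. For each such $i$ there are a right state $r_i$ and left states $w_{i,1},w_{i,2}$. There are three further left states: $r_0$, an accepting sink and a rejecting sink. This makes $3d+3\le n$ states. The initial state is $r_d$, and the transitions are as follows.

- For $i\ge1$, state $r_i$ goes to $r_{i-1}$ on $0$, and to $w_{i,j}$ on $j\in\{1,2\}$.
- State $w_{i,j}$ goes to $r_{i-1}$ on $\#_{i,j}$ and loops on every other letter.
- State $r_0$ goes to the accepting sink on $1$.

The sinks loop, and all remaining transitions go to the rejecting sink.

The right head moves at most $d$ times. For each $y$ of length $d$, a DFA can therefore decide $xy\in L(B)$ while reading $x$, by storing the state of $B$ and a position in $y$. Hence $L(B)$ is regular.

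A *tree word* of height $0$ is a bit. A tree word of height $i$ is $T_0\#_{i,1}T_1\#_{i,2}T_2$, where $T_0,T_1,T_2$ are tree words of height $i-1$. Let $T$ have height $d$, and consider the input $Tj_1\cdots j_d$ with all $j_i\in\{0,1,2\}$.

By downward induction on $i$, when the run reaches $r_i$ the unread word starts with the subtree of $T$ at address $j_d,\dots,j_{i+1}$ and ends with $j_1\cdots j_i$. Indeed, tree words of height less than $i$ contain no marker $\#_{i,j}$. So the input is accepted exactly when the addressed leaf is $1$. The $2^{3^d}$ tree words of height $d$ thus have distinct left quotients, and $3^d=\Omega(3^{n/3})$.

*Upper bound.* Let $h_i=\log N(L_p)$ for $p\in S_i$, and let $\ell_i$ be the number of left states in $S_i$. Put $e_i=Kn_i^4$ for a sufficiently large absolute constant $K$. Lemmas 1 and 3 give

$$h_i\le e_i+\sum_{j<i}\ell_jh_j\quad\text{if $S_i$ is not advancing},\qquad h_i\le e_i+\max_{j<i}h_j\quad\text{if it is},$$

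where an empty maximum is $0$. For the second inequality, a left quotient is specified by a word in $Y_p$, a state $p'$, and, if $p'$ is below $S_i$, a left quotient of $L_{p'}$.

Consider the linear maps $\rho(a,b)=(b,b)$ and $\sigma(a,b)=(a,a+b)$. Let $(a_0,b_0)=(0,0)$. To obtain $(a_i,b_i)$, first add $(e_i,e_i)$ to $(a_{i-1},b_{i-1})$. Then apply $\rho$ once if $S_i$ is not advancing, and apply $\sigma$ exactly $\ell_i$ times if it is. The two inequalities give, by induction,

$$\max_{j\le i}h_j\le a_i\le b_i\qquad\text{and}\qquad\sum_{j\le i}\ell_jh_j\le b_i .$$

Take any sequence of $s$ of these maps, and let its occurrences of $\rho$ split it into blocks of $k_0,\dots,k_r$ copies of $\sigma$. It sends $(1,1)$ to a pair whose entries are at most $\prod_j(k_j+1)$. We have $\sum_j(k_j+1)=s+1$, and $q\le3^{q/3}$ for every positive integer $q$. So the product is at most $3^{(s+1)/3}$.

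By linearity, we can follow each summand $(e_i,e_i)$ separately. The maps belonging to $S_i$ enlarge its entries by a factor of at most $n_i+1$. The later components contribute at most $n-n_i$ maps. Therefore

$$\log N(L(B))=h_t\le\sum_{i=1}^tKn_i^4(n_i+1)\,3^{(n-n_i+1)/3}=O(3^{n/3}),$$

because the $n_i$ are distinct positive integers. □

### 4.2 Fixed alphabets

The example above needs linearly many small components that wait for different events. A fixed alphabet does not provide that many small timers. The best replacement is to use components of size about $\log n/\log\log n$, and we build them from permutations.

Let $m\ge5$, and let $G$ be the alternating group on $\{0,\dots,m-1\}$, with products read from left to right. It is simple, nonabelian, and generated by two elements $\alpha,\beta$. Fix distinct $\pi_1,\dots,\pi_d\in G$. Define morphisms $\varphi_i:\{a,b,c\}^*\to G$ by $a\mapsto\alpha$, $b\mapsto\beta$ and $c\mapsto\pi_i$. The following lemma is a case of a classical result of Hall [5]. We include its short proof.

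**Lemma 4.** *For every $i$ and every $g\in G$, there is a word $u$ with $\varphi_i(u)=g$ and $\varphi_j(u)=1$ for all $j\ne i$.*

*Proof.* The tuples $(\varphi_1(u),\dots,\varphi_d(u))$ form a subgroup of the finite group $G^d$, and it projects onto every factor. For a set $I$ of indices other than $i$, the set

$$H_I=\{\varphi_i(u):\varphi_j(u)=1\text{ for all }j\in I\}$$

is therefore a normal subgroup of $G$, with $H_\emptyset=G$. Following $c$ by a word over $\{a,b\}$ for $\pi_j^{-1}$ shows that $H_{\{j\}}$ contains $\pi_i\pi_j^{-1}\ne1$. Hence $H_{\{j\}}=G$. Finally, $H_{I\cup I'}$ contains the commutator subgroup $[H_I,H_{I'}]$, and $[G,G]=G$. Induction on $|I|$ gives $H_I=G$. □

**Theorem 2.** *For every fixed $k\ge2$,*
$$\log\log f_k(n)=\Theta\!\left(\frac{n(\log\log n)^2}{\log n}\right).$$

*Proof. Lower bound.* We first use the letters $a,b,c,\#,0,1$. For each level $1\le i\le d$, take right states $r_{i,1},\dots,r_{i,m-1}$ and left states $w_{i,0},\dots,w_{i,m-1}$. Add three left states: $r_{0,1}$, an accepting sink and a rejecting sink. The initial state is $r_{d,1}$.

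- For $i\geq1$, state $r_{i,j}$ goes to $w_{i,j}$ on $0$. If $j<m-1$, it goes to $r_{i,j+1}$ on $1$.
- The letters $a,b,c$ permute the states $w_{i,j}$ according to $\varphi_i$. On $\#$, state $w_{i,0}$ goes to $r_{i-1,1}$. All other transitions of the $w_{i,j}$ are loops.
- State $r_{0,1}$ loops on $a,b,c,\#$ and goes to the accepting sink on $1$.

The sinks loop, and the remaining transitions go to the rejecting sink. There are $d(2m-1)+3$ states.

For $1\le j<m$, Lemma 4 gives a marker $M_{i,j}=u\#u'$ such that $\varphi_i(u)$ maps $j$ to $0$, $\varphi_i(u')=\varphi_i(u)^{-1}$, and all other morphisms send both $u$ and $u'$ to $1$. Started in $w_{i,j}$, the left head passes any marker other than $M_{i,j}$ and is then in $w_{i,j}$ again. On $M_{i,j}$ it reaches $r_{i-1,1}$ at the letter $\#$. The leftover $u'$ has no effect at lower levels.

Define tree words of height $0$ to be bits, and those of height $i$ to be $M_{i,1}T_1\cdots M_{i,m-1}T_{m-1}$, with each $T_j$ of height $i-1$. Encode the address $j$ as $01^{j-1}$. As in Theorem 1, a tree word of height $d$ followed by the codes of $j_1,\dots,j_d$ is accepted exactly when its leaf at address $j_d,\dots,j_1$ is $1$. So there are at least $2^{(m-1)^d}$ left quotients.

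Now encode each letter by three bits, and replace each state other than the sinks by a decoding tree of seven states of the same orientation. Unused codes and any additional letters lead to the rejecting sink. The coded tree words remain pairwise distinguishable. The right head moves a bounded number of times, so the language is regular.

For large $n$, choose the least $m$ with $m!/2\ge n$, and put $d=\lfloor(n/7-3)/(2m-1)\rfloor$. Then $d\le|G|$, the automaton has at most $n$ states, and $m=\Theta(\log n/\log\log n)$. Thus

$$\log\log f_k(n)\ge d\log(m-1)=\Omega\!\left(\frac{n(\log\log n)^2}{\log n}\right).$$

*Upper bound.* Let $B$ have $n$ states and a regular language. Fix a word $x$, and write $x_{>s}$ for $x$ without its first $s$ letters. For $p$ in an advancing component, start the timer $A_p$ at position $s$ of $x$. Let $\tau_p(s)\geq s$ be the first position at which it is in $\bot$, if there is one.

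Define sets of positions by $X_t=\{0\}$ and

$$X_{i-1}=X_i\cup\{\tau_p(s):p\in S_i,\ s\in X_i\}$$

if $S_i$ is advancing, and $X_{i-1}=X_i$ otherwise. The *level* of $s\in X_0$ is the largest $i$ with $s\in X_i$. Put $J=|X_0|$, and note that $J\le\prod_i(|S_i|+1)\le2^n$.

*Step 1: describing the quotient.* Identify each position in $X_0$ by its rank in $X_0$, and record its level. For each $i$, each $p\in S_i$ and each $s\in X_i$, record the following data about the word $x_{>s}$.

- If $S_i$ is not advancing, record the truth values from Lemma 1.
- If $S_i$ is advancing, record the index of $y$ in $Y_p$ and the state $p'$ from Lemma 3. Also record the rank of $\tau_p(s)$, if it exists.

By induction on $i$, these data and $B$ determine all languages $L_p[x_{>s},\lambda]$ with $p\in S_i$ and $s\in X_i$. In particular, they determine $L(B)[x,\lambda]$. The record has $O(n^5J)$ bits. So a bound $J\le J^*$ valid for all $x$ gives

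$$\log N(L(B))=O(n^5J^*). \tag{1}$$

*Step 2: tokens.* Let $s'\in X_0\setminus\{0\}$ have level $i-1$. Choose $p\in S_i$ and $s\in X_i$ with $\tau_p(s)=s'$. Then $s<s'$, since $s'\notin X_i$. Call the run of $A_p$ from $s$ to $s'$ the *token* of $s'$, and give this token level $i$. It is *alive* at the positions $s,\dots,s'-1$.

Different tokens end at different positions. Consequently, two tokens alive at one position are never in the same state of the same timer automaton there.

Let $\gamma_i(s)$ count the tokens of level $i$ alive at $s$, and consider the vector $(\gamma_t(s),\dots,\gamma_1(s))$. It changes only at positions in $X_0$. At a nonzero position of level $i-1$, exactly one token ends, and it has level $i$. All tokens that start there have level at most $i-1$. So the vector strictly decreases in lexicographic order along $X_0$. It follows that $J$ is at most the number of possible vectors.

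*Step 3: counting vectors.* Put $m=\lfloor\varepsilon\log n/\log\log n\rfloor$, and call a component *small* if it has at most $m$ states. Choose $\varepsilon>0$ sufficiently small in terms of $k$. For large $n$, the list of timers for small components in Lemma 3 then has at most $\sqrt n$ states in total.

By Step 2, the entries $\gamma_i(s)$ of the small components sum to at most $\sqrt n$. They have at most $(n+1)^{\sqrt n}$ possible values together.

A component $S_i$ that is not small has at most $|S_i|$ timers, each with at most $4|S_i|^3$ states other than $\bot$. Its entry has at most $4|S_i|^4+1\le|S_i|^7$ possible values. Since $(\log q)/q$ decreases for $q\ge3$,

$$\log J\le\sqrt n\log(n+1)+7\sum_{|S_i|>m}\log|S_i|\le\sqrt n\log(n+1)+\frac{7n\log m}{m}.$$

The right-hand side is $O(n(\log\log n)^2/\log n)$, and (1) completes the proof. □

## 5 Other centre functions

Theorem 1 gives a computable bound for the centre function $c(w)=|w|$. In particular, one can decide whether this centre function is achievable by trying all DFAs up to the bound, using the equivalence test of [6]. We now show that both facts fail for general finite-state centre functions. Here strict stability with respect to $L(B)$ is not required, so the result concerns minimisation rather than the learning algorithm.

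**Theorem 3.** *Given biDFAs $B$ and $C$, it is undecidable whether some biDFA recognises $L(B)$ and has centre function $c_C$. No computable function of $B$ and $C$ bounds the size of the smallest such biDFA whenever one exists.*

*Proof.* Put $L=L(B)$. Call $(x,y)$ *visited* if $x$ and $y$ are the labels of a path from the initial state of $C$. Let $I$ be the number of quotients $L[x,y]$ of visited pairs.

A biDFA for $L$ with centre function $c_C$ splits $xy$ into $x$ and $y$ for every visited pair. It then ends in a state with language $L[x,y]$, so it has at least $I$ states. Conversely, if $I$ is finite, the reachable pairs of a state of $C$ and a quotient of $L$ form such a biDFA. Orientations are taken from $C$, and a pair is accepting if its quotient contains $\lambda$.

*Construction.* A deterministic queue machine over $\Gamma$ starts with a queue $u_0$. In a non-halting state $q$, it removes the first letter $a$, appends a word $h(q,a)$, and changes state. Queue machines simulate Turing machines [7]. The usual simulation keeps a separator in the queue, so halting is undecidable even if the queue is nonempty before every step. Let $\Delta$ be the set of instructions $(q,a)$, and extend $h$ to a morphism on $\Delta^*$. With $\tilde y$ denoting the reversal of $y$, put

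$$L=\{u_0\,h(y)\,\$\,\tilde y: y\in\Delta^*\}.$$

The biDFA $B$ first checks $u_0$ on the left. It then repeatedly reads an instruction $b$ on the right and checks $h(b)$ on the left. When it reads $\$$ on the right, it accepts if nothing remains.

The biDFA $C$ starts in *checking mode*, where it stores a machine state $q$, initially the start state. In each round it reads a letter $a$ on the left and a letter $b$ on the right. If $b=(q,a)$ and this instruction leads to a non-halting state, it stores that state and continues. Otherwise it enters *safe mode* permanently. In each round of safe mode, it reads a letter $b$ on the right and then $|h(b)|$ letters on the left, or none if $b\notin\Delta$.

*The quotients.* Call $(x,\tilde y)$ *clean* if $x\in\Gamma^*$ and $y\in\Delta^*$. Its quotient is empty unless one of $x$ and $u_0h(y)$ is a prefix of the other. In that case, the quotient is determined by the leftover word and by which of the two is longer. So clean pairs with bounded *lag* $|u_0h(y)|-|x|$ have finitely many quotients.

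A step that destroys cleanliness produces a regular quotient. Reading $\$$ on the left leaves $\{\tilde v : v\in\Delta^*,\ u_0h(yv)=x\}$, and every other such step leaves at most one word. A regular language has finitely many quotients. Hence $I$ is finite exactly when the clean visited pairs have finitely many quotients.

Suppose that $C$ is in checking mode after $j$ rounds and the quotient is nonempty. By induction, $y$ consists of the first $j$ instructions executed by the machine, and $u_0h(y)=xu_j$, where $u_j$ is the queue after $j$ steps. Indeed, a nonempty quotient forces the next letter on the left to be the first letter of $u_j$, and $C$ then forces the next instruction.

Conversely, this pair is visited for every $j$ before the machine halts. Its quotient has the unique shortest word $u_j\$$. So $I$ is at least the number of distinct queues $u_j$ before halting.

If there are only finitely many such queues, then the lag of clean pairs with nonempty quotient is bounded in checking mode and on entering safe mode. Each round of safe mode raises the lag by $|h(b)|$ and then restores it. Thus $I$ is finite exactly when finitely many queues occur.

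*Conclusion.* A test for finiteness of $I$ would decide halting. If $I$ is infinite, the machine does not halt. If it is finite, we simulate the machine until it halts or repeats a configuration. A computable size bound would also decide halting. We would simulate until the machine halts, repeats a configuration, or has produced more distinct queues than the bound allows. □

## 6 Discussion

The exponential advantage of biDFAs over DFAs on regular languages can be improved to a doubly exponential one, and Theorems 1 and 2 show where the improvement ends. The extremal examples move the right head only a bounded number of times. Cycles that use both heads, which give biDFAs their non-regular languages, do not increase the order of either bound.

Several questions remain. We have not determined the constant in Theorem 2, or how the bound moves towards that of Theorem 1 as the alphabet grows with $n$. We also do not know whether Theorem 3 still holds when $c_C$ must be strictly stable for $L(B)$. If it does, the learning algorithm of [4] can have non-recursive cost even with a finite-state centre oracle.

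## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2):87–106, 1987.
2. P. Bergsträßer and M. Ganardi. Revisiting membership problems in subclasses of rational relations. *LICS*, 2023. arXiv:2304.11034.
3. S. Dieck and S. Verwer. On bidirectional deterministic finite automata. *CIAA*, 109–123, 2024.
4. S. Dieck and S. Verwer. An active learning algorithm for bidirectional deterministic finite automata.
5. P. Hall. The Eulerian functions of a group. *Quarterly Journal of Mathematics* 7:134–151, 1936.
6. G. Jirásková and O. Klíma. On linear languages recognized by deterministic biautomata. *Information and Computation* 286:104778, 2022.
7. D. Kozen. *Automata and Computability*. Springer, 1997.
8. D. Kuperberg and J. Martens. Regular resynchronizability of origin transducers is undecidable. arXiv:2002.07558, 2020.
9. A. R. Meyer and M. J. Fischer. Economy of description by automata, grammars, and formal systems. *SWAT*, 188–191, 1971.
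10. B. Nagy. A Myhill-Nerode type characterization of 2detLIN languages. arXiv:2507.15316, 2025.
11. R. E. Stearns. A regularity test for pushdown machines. *Information and Control* 11(3):323–340, 1967.
12. L. G. Valiant. Regularity and related problems for deterministic pushdown automata. *Journal of the ACM* 22(1):1–10, 1975.
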